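# Sharp Propagation of Chaos for Robust McKean–Vlasov Variational Systems with Asymmetric Loss Aversion: Rates Uniform in the Yosida Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider forward–backward McKean–Vlasov systems under volatility uncertainty in which the backward generator jumps when the state crosses a collective reference $\mathbb E[\chi(X_t)]$. We prove propagation of chaos uniformly in the admissible probability and in the Yosida parameter $\lambda\in[0,1]$, so that the unregularized system is included. No non-contact hypothesis is imposed, and the rates do not depend on the dimension. If the noise does not vanish at the threshold, the mean-square error is $O(N^{-1/2})$ for every Lipschitz $\chi$. It is $O(N^{-1})$ when $\chi$ is a difference of convex Lipschitz functions or, under a moment condition on the control, has a Dini-continuous gradient. Both exponents are optimal. In particular, the classical rate $N^{-1}$ fails for a Lipschitz reference even when the state is a uniformly elliptic planar martingale.

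**Résumé en français.** Nous démontrons la propagation du chaos uniformément en la probabilité admissible et en le paramètre de Yosida, sans hypothèse de non-contact. Si le bruit ne s'annule pas au seuil, l'erreur quadratique moyenne est au plus d'ordre $N^{-1/2}$ pour une référence lipschitzienne et $N^{-1}$ pour une référence régulière. Ces deux exposants sont optimaux.

## 1. Introduction

### 1.1 Background and motivation

With Lipschitz coefficients, particle approximations of McKean–Vlasov equations are well understood, both forward [8] and backward [5, 6]. When the interaction passes through finitely many Lipschitz statistics, the mean-square coupling error is of order $1/N$ [4, Theorem 3.5].

Loss aversion takes the problem outside this class. In the model of Kayembe, Mabela, Bosonga and Mbuyi [1], the backward generator contains the subdifferential of a penalty with a kink at a collective reference. Their Theorem 5.2 treats the Yosida regularization with fixed $\lambda>0$ and bounds the mean-square error by $C_\lambda\tau(N,d)$. Here $\tau$ is the Fournier–Guillin rate [7], equal to $N^{-1/2}$ for $d\le3$ and $N^{-2/d}$ for $d\ge5$. Uniformity in $\lambda$ is left open there, and a non-contact hypothesis is proposed as a way to obtain it.

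Two later papers address this question.

- In [2], the bound $C(\tau^{\theta/(\theta+1)}+\lambda^2+\lambda^{2\theta})$ is derived from a second-moment occupation condition of order $\theta$ at a fixed interface. For $\theta=1$ its particle term is $N^{-1/4}$ when $d\le3$. That paper allows jumps and general dependence on the law, and does not claim optimality.
- In [3], linear occupation bounds and the sharp Yosida error $O(\lambda)$ are proved for a moving interface, under regularity assumptions on the quantities that move it.

We determine the optimal particle rates for the model of [1], including its merely Lipschitz references.

### 1.2 The model under study

Under each admissible probability $P$, the limiting system is
$$
\begin{cases}
dX_t=b(t,X_t,\Psi_t,u_t)\,dt+\sigma(t,X_t,\Psi_t,u_t)\,dB_t,\qquad X_0=\xi,\\[2pt]
-dY^\lambda_t=\big[f(t,X_t,\Psi_t,Y^\lambda_t,Z^\lambda_t,\mathbb E\psi(Y^\lambda_t),u_t)+\rho A^\lambda(X_t,R_t)\big]dt-dM^\lambda_t,\\[2pt]
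Y_T^\lambda=g(X_T,\Psi_T),\qquad \Psi_t=\mathbb E\varphi(X_t),\qquad R_t=\mathbb E\chi(X_t).
\end{cases}\tag{1.1}
$$
The process $M^\lambda$ is a martingale whose integrand against $B$ is $Z^\lambda$. The signal comes from the asymmetric loss aversion (ALA) operator
$$
A(x,r)=\varepsilon x+\prod_{k=1}^d\partial\vartheta_0(x_k-r),\qquad \vartheta_0(y)=\kappa_+y_++\kappa_-y_-,
$$
where $\kappa_->\kappa_+>0$ and $\varepsilon>0$. For $\lambda>0$, $A^\lambda$ is its Yosida approximation in $x$. For $\lambda=0$, $A^0$ is its selection of minimal norm.

### 1.3 Analytical difficulties and strategy

The signals of a particle and of its limit differ appreciably only in a layer around the threshold. As in [2, 3], we integrate this difference in time before squaring it. The width of the layer is random and correlated with the trajectory. We handle this with a maximal function of the occupation time, which avoids any loss in the exponent.

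The second difficulty is the roughness of $R$. For Lipschitz $\chi$, the process $X^{(k)}-R$ need not be a semimartingale, so its local time is unavailable. We prove a square-root occupation bound valid for every Lipschitz $\chi$, and a linear bound under a Dini condition.

The last difficulty is to show that this gap is real. We construct a model in which one coordinate makes the reference oscillate at many scales, while the other coordinate follows it.

### 1.4 Main contributions

**Upper bounds.** Theorem 5.1 gives the following bounds on the mean-square error, up to constants.

| Assumptions | Bound | Uniformly in $\lambda\in[0,1]$ |
|---|---|---|
| Lipschitz data | $N^{-1}(\lambda+N^{-1/2})^{-2}$ | no convergence in general |
| also nonvanishing noise at the threshold | $N^{-1}(\lambda+N^{-1/2})^{-1}$ | $N^{-1/2}$ |
| also $\nabla\chi$ uniformly continuous | $N^{-1+\eta}$, any $\eta>0$ | $N^{-1+\eta}$ |
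| also $\nabla\chi$ Dini, or $\chi$ a difference of convex functions | $N^{-1}$ | $N^{-1}$ |

The precise hypotheses of the last two rows are in (H4). The monotonicity and domination conditions imposed on $f$ in [1] are not needed. For a fixed interface ($\chi=0$), the exponent in the last row is twice the one that the bound of [2] would give for $\theta=1$, even with $\tau$ replaced by $1/N$.

**Optimality.** Theorem 6.1 shows that the first and last rows are attained. It also shows that the exponent in the second row cannot be improved. These lower bounds hold jointly in $N$ and $\lambda$.

### 1.5 Organization of the paper

Section 2 contains the framework. Sections 3 and 4 treat the forward and backward components. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 discusses their scope.

## 2. Robust probabilistic framework and assumptions

### 2.1 Canonical space and admissible probabilities

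Let $(\xi,B)$ be the coordinates on $\Omega=\mathbb R^d\times C_0([0,T];\mathbb R^d)$. Let $\mathcal P$ be a nonempty, possibly non-dominated family of probabilities under which $B$ is a martingale with
$$
d\langle B\rangle_t=a_t\,dt,\qquad \underline a I\le a_t\le\overline a I,
$$
for fixed numbers $0<\underline a\le\overline a$. We work under one $P$ at a time, with the usual augmentation of the filtration, and write $\|\cdot\|_p$ for the $L^p$ norm. Constants $C,c>0$ never depend on $P$, $N$ or $\lambda$.

The variable $Y$ takes values in $\mathbb R^q$, and $\rho$ is a $q\times d$ matrix. The observables $\varphi$ and $\psi$ are vector-valued Lipschitz functions, and $\chi$ is one component of $\varphi$.

In (1.1), $M$ is a square-integrable martingale with $M_0=0$, and $Z$ is defined by $d\langle M,B\rangle_t=Z_ta_t\,dt$. If $B$ has the representation property, then $M=\int Z\,dB$. In all cases, orthogonal projection gives
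$$
\mathbb E\int_s^{s'}\operatorname{Tr}(Z_ta_tZ_t^\top)\,dt\le\mathbb E|M_{s'}-M_s|^2.\tag{2.1}
$$

### 2.2 Model coefficients and assumptions

We write $b_t,\sigma_t$ for the coefficients evaluated along $X$, and $X^{(k)}$ for the coordinates of $X$.

**(H1) Moments.** The control $u$ is progressively measurable, and $\sup_P\mathbb E\big[|\xi|^4+\int_0^T|u_t|^4dt\big]<\infty$.

**(H2) Coefficients.** The maps $b,\sigma,f,g$ are Borel, and uniformly Lipschitz in the variables other than $(t,u)$. When those variables vanish, the maps are bounded by $C(1+|u|)$.

These two hypotheses follow from those of [1, Theorem 5.2] and are assumed throughout. The next two are used only where stated.

**(H3) Noise at the threshold.** There are $c_0,\bar r>0$ such that, for every $P$ and $k$, we have $(\sigma_ta_t\sigma_t^\top)_{kk}\ge c_0$ almost everywhere on $\{|X_t^{(k)}-R_t|\le\bar r\}$.

This holds, for instance, if each row of $\sigma$ is bounded away from zero. The matrix $\sigma$ may be singular.

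**(H4) Regular reference.** We have $\chi=\chi_1-\chi_2+\chi_3$, where $\chi_1,\chi_2$ are convex and Lipschitz. The gradient $\nabla\chi_3$ has a bounded nondecreasing modulus of continuity $\omega$, with $\omega(0+)=0$. If $\nabla\chi_3$ is not Lipschitz, we also require $\sup_P\sup_t\mathbb E|u_t|^2<\infty$.

Under (H4) we set
$$
\mathcal I(r)=\int_{r\wedge1}^1\frac{\omega(s)}s\,ds .
$$
The Dini condition is $\mathcal I(0)<\infty$. It includes the case $\chi_3=0$.

### 2.3 The particle system

On $(\Omega^N,P^{\otimes N})$, let $(\xi^i,B^i,a^i,u^i)$ be the coordinate copies of the data. Let $(X^i,Y^{i,\lambda},M^{i,\lambda})$ be the corresponding independent copies of the solution of (1.1).

The particle $(X^{i,N},Y^{i,N,\lambda},M^{i,N,\lambda})$ solves (1.1) with the $i$-th data, after $\Psi_t$, $R_t$ and $\mathbb E\psi(Y_t^\lambda)$ are replaced by
$$
\Psi^N_t=\frac1N\sum_j\varphi(X_t^{j,N}),\qquad R_t^N=\frac1N\sum_j\chi(X_t^{j,N}),\qquad \frac1N\sum_j\psi(Y_t^{j,N,\lambda}).
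$$
Here $M^{i,N,\lambda}$ is a martingale of the product filtration, and $Z^{i,N,\lambda}$ is its integrand against $B^i$. The error is
$$
\mathcal E(N,\lambda)=\sup_{P}\max_{i}\mathbb E\Big[\sup_t|X^{i,N}_t-X^i_t|^2+\sup_t|Y^{i,N,\lambda}_t-Y^{i,\lambda}_t|^2+|M_T^{i,N,\lambda}-M_T^{i,\lambda}|^2\Big].
$$
By (2.1), it also controls the error in $Z$. Throughout, $\delta=N^{-1/2}$.

**Remark 2.1.** This formulation makes three points of [1] precise, using the conventions of [2, 4]. The matrix $\rho$ matches the dimensions of the signal and of $Y$. Each particle carries its own copy of a random volatility or control, which makes the limiting particles independent. The martingale of a particle may involve all the noises, as its terminal value does.

## 3. The robust forward dynamics

Picard iteration gives unique solutions of the forward equation and of its particle version. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give
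$$
\mathbb E\Big[\sup_t|X_t|^4+\int_0^T(|b_t|^4+|\sigma_t|^4)\,dt\Big]\le C.\tag{3.1}
$$
In particular, $R$ is continuous and bounded uniformly in $P$. We need the following version of the classical coupling estimate, with the supremum in time inside the norm.

**Proposition 3.1 (Forward coupling).** *The variable*
$$
\Delta^i=\delta+\sup_t|X_t^{i,N}-X_t^i|+\sup_t|\Psi^N_t-\Psi_t|
$$
*satisfies $\|\Delta^i\|_4\le C\delta$.*

*Proof.* **Sampling error.** Put
$$
e_t=\frac1N\sum_j\varphi(X^j_t)-\Psi_t,\qquad v(t)=\int_0^t\big(1+\mathbb E|b_s|^4+\mathbb E|\sigma_s|^4\big)ds .
$$
Independence and BDG give $\|e_0\|_4\le C\delta$ and
$$
\mathbb E|e_t-e_s|^4\le C\delta^4\,\mathbb E|X_t-X_s|^4\le C\delta^4(v(t)-v(s))^2 .
$$
Divide $[0,T]$ into $2^l$ intervals on which $v$ has equal increments. Since $v(T)\le C$, the largest increment of $e$ over these intervals has $L^4$ norm at most $C\delta2^{-l/4}$. Summing over $l$ and using continuity gives $\|\sup_t|e_t|\|_4\le C\delta$.

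**Coupling error.** We have
$$
|\Psi^N_t-\Psi_t|\le \frac CN\sum_j|X^{j,N}_t-X^j_t|+|e_t| .
$$
By (H2) and BDG, the function $F(t)=\max_i\mathbb E\sup_{s\le t}|X_s^{i,N}-X_s^i|^4$ satisfies $F(t)\le C\delta^4+C\int_0^tF$. Gronwall's lemma completes the proof. ∎

## 4. Variational analysis of the selected backward component

### 4.1 Yosida regularization

For $\lambda>0$, let $s_\lambda(y,r)$ be the projection of $(y-(1+\lambda\varepsilon)r)/\lambda$ onto $[-\kappa_-,\kappa_+]$. Let $s_0(y,r)\in\partial\vartheta_0(y-r)$ be the value that defines $A^0$.

**Lemma 4.1 (Localization of the signal error).** *For $\lambda\in[0,1]$,*
$$
A^\lambda(x,r)_k=\frac{\varepsilon x_k+s_\lambda(x_k,r)}{1+\lambda\varepsilon}.\tag{4.1}
$$
*Let $r$ range over a bounded set. If $\Delta>0$ and $|x-x'|+|r-r'|\le\Delta$, then*
$$
|A^\lambda(x',r')-A^\lambda(x,r)|\le C\Delta+\frac{C\Delta}{\lambda+\Delta}\sum_k\mathbf 1_{\{|x_k-r|\le C(\lambda+\Delta)\}}.\tag{4.2}
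$$
*Moreover,*
$$
|A^\lambda(x,r)-A^0(x,r)|\le C\lambda(1+|x|)+C\sum_k\mathbf 1_{\{|x_k-r|\le C\lambda\}}.\tag{4.3}
$$

*Proof.* Put $z=x_k-(1+\lambda\varepsilon)r$. For $\lambda>0$, the resolvent is $J_k=(x_k-\lambda\theta)/(1+\lambda\varepsilon)$ with $\theta\in\partial\vartheta_0(J_k-r)$. The sign of $J_k-r$ is that of $z-\lambda\theta$, so $\theta=s_\lambda(x_k,r)$. This gives (4.1).

Replacing $(x,r)$ by $(x',r')$ changes $z$ by at most $(1+\varepsilon)\Delta$. Hence $s_\lambda$ changes by at most $C\min(1,\Delta/\lambda)$, and it does not change at all if $|z|>\kappa_-\lambda+(1+\varepsilon)\Delta$. Since $|z-(x_k-r)|\le C\lambda$, we obtain (4.2). For the same reason $s_\lambda(x_k,r)=s_0(x_k,r)$ when $|x_k-r|>C\lambda$, which gives (4.3). ∎

### 4.2 Stability with respect to an integrated source

**Lemma 4.2.** *For $i\le N$, let $-dY^i=F^i\,dt-dM^i$, with $\sup_t|Y_t^i|$ and $M^i_T$ in $L^2$. Let $Z^i$ be the integrand of $M^i$ against $B^i$. Suppose that, for some $H^i\ge0$,*
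$$
|F^i_t|\le C\Big(|Y^i_t|+|Z^i_t|+\frac1N\sum_j\big(|Y^j_t|+\mathbb E|Y^j_t|\big)\Big)+H^i_t .
$$
*Then*
$$
\max_i\Big(\big\|\sup_t|Y^i_t|\big\|_2+\|M^i_T\|_2\Big)\le C\max_i\Big(\|Y^i_T\|_2+\Big\|\int_0^TH^i_t\,dt\Big\|_2\Big).
$$

*Proof.* On an interval $[s,s']$ of length $l$, set
$$
E=\max_i\Big(\big\|\sup_{[s,s']}|Y^i|\big\|_2+\|M^i_{s'}-M^i_s\|_2\Big).
$$
We have $Y^i_t=\mathbb E[Y^i_{s'}+\int_t^{s'}F^i\mid\mathcal F_t]$. The increment $M^i_{s'}-M^i_s$ equals $Y^i_{s'}+\int_s^{s'}F^i$ minus its conditional expectation given $\mathcal F_s$. Doob's inequality and (2.1) therefore yield
$$
E\le3\max_i\Big(\|Y^i_{s'}\|_2+\Big\|\int_s^{s'}H^i\Big\|_2\Big)+C(l+\sqrt l)E .
$$
Choose $l$ so that $C(l+\sqrt l)\le1/2$, and iterate backward from $T$. ∎

The signal is a known process when the backward equation is solved. The same estimate thus shows that the Picard map is a contraction on short intervals. Consequently (1.1) and the particle system have unique solutions for every $\lambda\in[0,1]$. By (4.1) and (3.1),
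$$
\big\|\sup_t|Y_t^\lambda|\big\|_2\le C.\tag{4.4}
$$

### 4.3 Time spent near the threshold

Define
$$
O(r)=\sum_{k=1}^d\int_0^T\mathbf 1_{\{|X^{(k)}_t-R_t|\le r\}}\,dt,\qquad O^*(r)=\sup_{r'\ge r}\frac{O(r')}{r'} .
$$
We always have $O^*(r)\le dT/r$. In the next two proofs we fix one coordinate $x=X^{(k)}$ and write $dx_t=b^{(k)}_tdt+dm_t$, where $m$ is a martingale with $m_0=0$.

The first bound is a one-dimensional estimate of Krylov type [9], combined with Garsia's moment argument [15].

**Lemma 4.3 (Lipschitz reference).** *Under (H3), $\|O^*(r)\|_4\le Cr^{-1/2}$ for all $r>0$.*

*Proof.* Let $o_t=\int_0^t\mathbf 1_{\{|x_s-R_s|\le r\}}ds$. We show that $\|o_T\|_4\le C\sqrt r$. We may assume $r\le\bar r$. Put
$$
\Xi=1+\int_0^T|b_t|\,dt+2\sup_t|m_t|,
$$
which is bounded in $L^4$.

**Conditional first moment.** Fix $s$ and $F\in\mathcal F_s$ with $P(F)>0$, and let $Q=P(\cdot\mid F)$. After time $s$, the process $x$ has the same semimartingale decomposition under $Q$. Under $Q\otimes Q$, let $x'$ be an independent copy of $x$ and put $v=x-x'$.

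By Tanaka's formula [14, Chapter VI], the expected local time of $v$ on $[s,T]$ at any level is at most $4\mathbb E^Q\Xi$. If $x_t$ and $x_t'$ are both within $r$ of $R_t$, then $|v_t|\le2r$ and $d\langle v\rangle_t\ge c_0\,dt$. The occupation formula gives
$$
c_0\int_s^TQ(|x_t-R_t|\le r)^2\,dt\le16\,r\,\mathbb E^Q\Xi .
$$
By Cauchy–Schwarz and $\Xi\ge1$, we get $\mathbb E^Q[o_T-o_s]\le C\sqrt r\,\mathbb E^Q\Xi$. Since $F$ is arbitrary,
$$
\mathbb E[o_T-o_s\mid\mathcal F_s]\le C\sqrt r\,\mathbb E[\Xi\mid\mathcal F_s].
$$

**Fourth moment.** The identity $o_T^4=12\int_0^To_s^2(o_T-o_s)\,do_s$ now gives
$$
\mathbb Eo_T^4\le C\sqrt r\,\mathbb E[\Xi\,o_T^3].
$$
Hölder's inequality yields $\|o_T\|_4\le C\sqrt r$.

Finally, $O^*(r)\le\sum_{j\ge0}O(2^{j+1}r)/(2^jr)$, and we sum the $L^4$ norms. ∎

For a reference of bounded variation, a linear bound can be obtained from the Barlow–Yor inequality for local times [10]. The next lemma also covers references for which no such property is available.

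**Lemma 4.4 (Regular reference).** *Under (H3) and (H4), $\|O^*(r)\|_4\le Ce^{C\mathcal I(r)}$ for all $r>0$.*

*Proof.* We may assume $r\le1$. Set $r_j=2^{-j}$ and $\beta_j=\omega(r_j)$.

**Approximation of the reference.** We construct continuous deterministic curves $R^j$ of bounded variation with
$$
|R^j-R|\le\beta_jr_j,\qquad |dR^j|\le d\nu+C\beta_jr_j^{-1}dt,\tag{4.5}
$$
where the measure $\nu$ does not depend on $j$ and has mass at most $C$.

For $i=1,2$, conditional Jensen's inequality shows that
$$
t\mapsto\mathbb E\chi_i(X_t)+\operatorname{Lip}(\chi_i)\int_0^t\mathbb E|b_s|\,ds
$$
is nondecreasing. Thus $\mathbb E\chi_i(X_t)$ has variation at most $C$. If $\nabla\chi_3$ is Lipschitz, Itô's formula gives the same conclusion for $\chi_3$, and we take $R^j=R$.

Otherwise, let $\chi_3^j$ be the convolution of $\chi_3$ with an even mollifier supported in the ball of radius $r_j$. Then
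$$
|\chi_3^j-\chi_3|\le\beta_jr_j,\qquad|\nabla\chi_3^j|\le C,\qquad|D^2\chi_3^j|\le C\beta_j/r_j .
$$
Take $R^j_t=\mathbb E(\chi_1-\chi_2+\chi_3^j)(X_t)$. Itô's formula and $\sup_t\mathbb E|\sigma_t|^2\le C$ give (4.5).

**Comparison of consecutive scales.** Put $U=x-R$, $U^j=x-R^j$, and
$$
\Theta_j=\frac1{r_j}\int_0^Te^{-|U_t|/r_j}\,d\langle m\rangle_t .
$$
By (H3),
$$
\frac1{r_j}\int_0^Te^{-|U_t|/r_j}\,dt\le\frac{\Theta_j}{c_0}+\frac T{r_j}e^{-\bar r/r_j}\le C(\Theta_j+r_j).\tag{4.6}
$$
Consider the $C^2$ function $G_j(z)=\int_0^{|z|}(e^{-y/r_j}-e^{-y/r_{j+1}})\,dy$. It satisfies
$$
0\le G_j\le r_j,\qquad|G_j'(z)|\le e^{-|z|/r_j},\qquad\sum_j|G_j'(z)|\le1,
$$
$$
G_j''(z)=\frac{e^{-|z|/r_{j+1}}}{r_{j+1}}-\frac{e^{-|z|/r_j}}{r_j},\qquad|G_j''|\le\frac1{r_j}.
$$
The first inequality in (4.5) implies
$$
\int_0^TG_j''(U^j)\,d\langle m\rangle\ge e^{-2\beta_j}\Theta_{j+1}-e^{\beta_j}\Theta_j .
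$$
Apply Itô's formula to $G_j(U^j)$. By (4.6), the term $C\beta_jr_j^{-1}dt$ in (4.5) contributes at most $C\beta_j(\Theta_j+r_j)$. Therefore
$$
\Theta_{j+1}\le e^{C\beta_j}\Theta_j+Ce_j,\tag{4.7}
$$
where
$$
e_j=r_j+\int_0^T|G_j'(U^j)|\,(|b_t|\,dt+d\nu)+\Big|\int_0^TG_j'(U^j)\,dm\Big| .
$$

**Summation over scales.** Itô's formula for the $C^2$ function $|z|+e^{-|z|}$, applied to $U^0$, gives $\|\Theta_0\|_4\le C$. Since $\Theta_j\le2^j\Theta_0$, every $\Theta_j$ belongs to $L^4$.

Let $\Theta^*_J=\max_{j\le J}\Theta_j$ and $\Sigma_J=\sum_{j<J}\beta_j$. From $|G_j'(U^j)|\le|G_j'(U)|+\beta_j$ we get
$$
\sum_{j<J}|G_j'(U^j)|\le1+\Sigma_J .
$$
The stochastic integral in $e_j$ has bracket at most $Cr_j\Theta_j$. By BDG, its $L^4$ norm is at most $Cr_j^{1/2}\|\Theta_J^*\|_4^{1/2}$ for $j<J$. Iterating (4.7) gives
$$
\|\Theta_J^*\|_4\le Ce^{C\Sigma_J}\big(1+\|\Theta_J^*\|_4^{1/2}\big),
$$
and hence $\|\Theta_J^*\|_4\le Ce^{C\Sigma_J}$, with a larger $C$.

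Take the least $J$ with $r_J\le r$. Then $\Sigma_J\le C(1+\mathcal I(r))$. By (4.6), the contribution of the coordinate $x$ to $O^*(r)$ is at most $C(1+\Theta^*_J)$. Summing over the coordinates proves the lemma. ∎

## 5. Robust propagation of chaos

**Theorem 5.1 (Rates jointly in $N$ and $\lambda$).** *Assume (H1) and (H2). The following bounds hold for all $N\ge1$ and $\lambda\in[0,1]$.*

*(i) Without further assumptions,*
$$
\mathcal E(N,\lambda)\le\frac{C}{N(\lambda+N^{-1/2})^{2}} .
$$

*(ii) Under (H3),*
$$
\mathcal E(N,\lambda)\le\frac{C}{N(\lambda+N^{-1/2})}\le\frac C{\sqrt N}.
$$

*(iii) Under (H3) and (H4),*
$$
\mathcal E(N,\lambda)\le\frac CN\exp\big(C\,\mathcal I(\lambda+N^{-1/2})\big).
$$
*In this case $\sup_\lambda\mathcal E(N,\lambda)\le C_\eta N^{-1+\eta}$ for every $\eta>0$. Under the Dini condition, $\sup_\lambda\mathcal E(N,\lambda)\le C/N$.*

*Proof.* **Control of the signal.** Let $O_i$ and $O_i^*$ denote the functionals of Section 4.3 evaluated along $X^i$. Put
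$$
D_t^i=|A^\lambda(X^{i,N}_t,R^N_t)-A^\lambda(X^i_t,R_t)| .
$$
Apply (4.2) with $\Delta=\Delta^i$, taking its constant $C\ge1$. Since $\Delta^i\ge\delta$, we have pathwise
$$
\int_0^TD_t^i\,dt\le C\Delta^i+\frac{C\Delta^i}{\lambda+\Delta^i}\,O_i\big(C(\lambda+\Delta^i)\big)\le C\Delta^i\big(1+O_i^*(\lambda+\delta)\big).
$$
Hölder's inequality and Proposition 3.1 give
$$
\Big\|\int_0^TD_t^i\,dt\Big\|_2\le C\delta\big(1+\|O^*(\lambda+\delta)\|_4\big).
$$

**Control of the backward error.** The differences $Y^{i,N,\lambda}-Y^{i,\lambda}$ satisfy the hypothesis of Lemma 4.2 with
$$
H^i_t=C\Big(\Delta^i+D^i_t+\Big|\frac1N\sum_j\psi(Y^{j,\lambda}_t)-\mathbb E\psi(Y_t^\lambda)\Big|\Big).
$$
By independence and (4.4), the last term has $L^2$ norm at most $C\delta$. The terminal difference is at most $C\Delta^i$. Hence
$$
\mathcal E(N,\lambda)\le\frac CN\Big(1+\sup_P\|O^*(\lambda+\delta)\|_4^2\Big).
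$$

**Conclusion.** The three bounds follow respectively from $O^*(r)\le dT/r$, Lemma 4.3 and Lemma 4.4. The bound $C_\eta N^{-1+\eta}$ holds because $\omega(0+)=0$ implies $\mathcal I(r)=o(\log(1/r))$. ∎

**Corollary 5.1 (Simultaneous limit).** *Define $\mathcal E_0(N,\lambda)$ as $\mathcal E(N,\lambda)$, but compare the regularized particles with the unregularized limit $(Y^{i,0},M^{i,0})$. Under (H3),*
$$
\mathcal E_0(N,\lambda)\le C(N^{-1/2}+\lambda).
$$
*If (H4) and the Dini condition also hold, then*
$$
\mathcal E_0(N,\lambda)\le C(N^{-1}+\lambda^2).
$$

*Proof.* For $\lambda>0$, (4.3) gives
$$
\Big\|\int_0^T|A^\lambda-A^0|(X_t,R_t)\,dt\Big\|_2\le C\lambda\big(1+\|O^*(\lambda)\|_4\big).
$$
Apply Lemma 4.2 to $Y^\lambda-Y^0$, use Lemmas 4.3 and 4.4, and add the bound of Theorem 5.1. ∎

**Remark 5.1 (Empirical laws).** Let $\nu^N_t$ and $\bar\nu_t^N$ be the empirical measures of the $Y_t^{i,N,\lambda}$ and of the independent variables $Y_t^{i,\lambda}$. Then $\mathbb E\sup_tW_2^2(\nu_t^N,\bar\nu_t^N)\le\mathcal E(N,\lambda)$. Thus $\mathbb EW_2^2(\nu^N_t,\mathcal L(Y_t^\lambda))$ is at most twice the sum of $\mathcal E(N,\lambda)$ and the independent sampling error in $\mathbb R^q$.

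## 6. Optimality of the rates

The main task is the lower bound for a Lipschitz reference. It is known that slowing a martingale near a target can produce anomalous concentration at a fixed point and time [11, 12, 13]. We use this idea for the time spent near a moving target. In addition, our target must be generated by the law of the system.

### 6.1 Scales

Let $\Lambda$ be a large power of $2$, and set
$$
K=2^\Lambda,\quad p=\Lambda^4,\quad\underline a=K^{-9},\quad w_k=K^{-2k},\quad\ell_k=\Lambda w_k,\quad\gamma_k=\frac{w_k}{25},\quad L=\frac{64K}{25\Lambda}.
$$
In Lemmas 6.1 and 6.2 the constants $C,c$ are absolute, and $o(1)$ refers to $\Lambda\to\infty$.

The interval $[0,1]$ has level $0$. An interval $I$ of level $k-1$ has length $w_{k-1}^2$, and we cut it into $K^4/p$ equal blocks. The $i$-th block consists of a *gap* of length $(p-1)w_k^2$, followed by a *child* $I_i$ of level $k$ and length $w_k^2$. We write $t_I$ for the left endpoint of $I$.

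Define heights by $y_{[0,1]}=0$ and
$$
y_{I_i}=y_I+\frac{\ell_k}{64K}\big(8K+(i\bmod K)\big).
$$
The numbers $r_I=Ly_I$ then satisfy
$$
r_{I_i}=r_I+\gamma_k\big(8K+(i\bmod K)\big).\tag{6.1}
$$

A real continuous martingale is called *admissible* if it starts at $0$ and its variance rate lies in $[\underline a,1]$. We construct such martingales from a Brownian motion by switching between the rates $1$ and $\underline a$ at finitely many stopping times.

### 6.2 Generating a rough reference

**Lemma 6.1.** *For large $\Lambda$, there is a $1$-Lipschitz, $2\ell_1$-periodic function $h:\mathbb R\to[0,\ell_1]$ with the following property. For each $n\ge1$, some admissible martingale $V$ satisfies*
$$
|\mathbb Eh(V_t)-y_I|\le2w_n\qquad\text{for all $I$ of level $n$ and all $t\in I$.}
$$

*Proof.* **The function.** We use a Takagi-type series with damped amplitudes. Call $[i\ell_k,(i+1)\ell_k)$, $i\in\mathbb Z$, a *$k$-cell*, and put $\Pi(y)=\operatorname{dist}(y,2\mathbb Z)$. Starting from $h_0=0$ and using right derivatives, define
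$$
d_k=1-|h_k'|,\qquad\alpha_k=\min\Big(\frac14,\frac{d_{k-1}}2\Big),\qquad h_k(x)=h_{k-1}(x)+\alpha_k(x)\,\ell_k\,\Pi(x/\ell_k).
$$
The amplitude $\alpha_k$ is constant on $(k-1)$-cells, and $\Pi(x/\ell_k)$ vanishes at their endpoints. Hence $h_k$ is continuous and is affine on $k$-cells. Also $d_k\ge d_{k-1}/2>0$. The limit $h=\lim h_k$ is therefore $1$-Lipschitz and $2\ell_1$-periodic, with $0\le h-h_k\le\ell_{k+1}$.

A $k$-cell is *favourable* if $h_k'-h_{k-1}'$ and $h_{k-1}'$ have opposite signs on it, where zero counts as positive. Each interval $[2i\ell_k,(2i+2)\ell_k)$ contains exactly one favourable cell. On a favourable cell,
$$
d_k\ge\min(3d_{k-1}/2,\,3/4).\tag{6.2}
$$

**The martingale.** To each gap of level $k\le n$ we attach a deterministic number $z\in[1/4,3/4]$, chosen below. The *targets* of this gap are the points of favourable $k$-cells at which $\Pi(x/\ell_k)=z$. Consecutive targets are at most $4\ell_k$ apart. Each target is at distance at least $\ell_k/4$ from the endpoints of its cell.

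During the gap, $V$ has rate $1$ until it meets a target, and rate $\underline a$ afterwards. On intervals of level $n$ it has rate $1$. The estimates (6.3)–(6.6) below hold for every choice of the numbers $z$.

For $I$ of level $k\ge1$, let $G_I$ be the event that $V_{t_I}$ is within $\ell_k/12$ of a target of the preceding gap. A Brownian motion stays in an interval of length $4\Lambda w_k$ for a time $(\Lambda^4-1)w_k^2$ with probability at most $Ce^{-c\Lambda^2}$. The variance accumulated in the gap after a target is met is at most $w_k^2$. Therefore
$$
P(G_I^c\mid\text{the past at the start of the gap})\le Ce^{-c\Lambda^2}.\tag{6.3}
$$
For $t\in I$ and integers $m\ge0$, the exponential martingale inequality gives
$$
P\big(|V_t-V_{t_I}|>2^m\ell_k/12\mid\mathcal F_{t_I}\big)\le2e^{-4^m\Lambda^2/288}.\tag{6.4}
$$

**The coarse part is almost conserved.** Let $t\in I$. By (6.3) and (6.4), $V_t$ and $V_{t_I}$ lie in the same $k$-cell except with probability $Ce^{-c\Lambda^2}$. The variable
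$$
h_k(V_t)-h_k(V_{t_I})-h_k'(V_{t_I})(V_t-V_{t_I})
$$
vanishes when they do, and it is always bounded in absolute value by $2|V_t-V_{t_I}|$. Its last term has mean zero. Cauchy–Schwarz gives
$$
|\mathbb Eh_k(V_t)-\mathbb Eh_k(V_{t_I})|\le Cw_ke^{-c\Lambda^2}=o(1)\,\ell_{k+1}.\tag{6.5}
$$
This also holds for $k=0$, since $h_0=0$.

**The amplitude does not decay.** We claim that, for $t$ in an interval $I$ of level $k$,
$$
P(d_k(V_t)<1/2)\le1/100.\tag{6.6}
$$
The case $k=0$ is trivial. Otherwise let $I^1\supset\dots\supset I^k=I$ be the nested intervals of levels $1,\dots,k$. Put $t_0=0$, $t_j=t_{I^j}$ and $t_{k+1}=t$. Let $\nu_j$ be the number of integers $m\ge0$ such that $|V_{t_{j+1}}-V_{t_j}|>2^m\ell_j/12$.

Suppose that $G_{I^j}$ holds and that $\nu_i\le i-j$ for all $j\le i\le k$. Then the distance from $V_t$ to a target of level $j$ is at most
$$
\frac{\ell_j}{12}+\sum_{i\ge j}\frac{2^{i-j}\ell_i}{12}<\frac{\ell_j}4,
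$$
so $V_t$ lies in a favourable $j$-cell.

For $1\le m\le k$, let $U_m$ count the levels $j\in(k-m,k]$ at which the cell of $V_t$ is not favourable. For each $i$, the inequality $\nu_i>i-j$ holds for at most $\nu_i$ indices $j\le i$. Consequently
$$
U_m\le\sum_{j=k-m+1}^k\big(\mathbf 1_{G_{I^j}^c}+\nu_j\big).
$$
For large $\Lambda$, (6.3) and (6.4) give
$$
\mathbb E\big[\exp(60\cdot\mathbf 1_{G_{I^j}^c})\mid\mathcal F_{t_{j-1}}\big]\le2,\qquad\mathbb E\big[e^{60\nu_j}\mid\mathcal F_{t_j}\big]\le2 .
$$
Cauchy–Schwarz and successive conditioning yield $\mathbb Ee^{30U_m}\le2^m$.

If $d_k(V_t)<1/2$, let $k-m$ be the last level at which $d_{k-m}(V_t)\ge1/2$. By (6.2) and $d_j\ge d_{j-1}/2$,
$$
\tfrac12>d_k(V_t)\ge\tfrac12\,(3/2)^m\,3^{-U_m},
$$
which forces $U_m>m/3$. The probability in (6.6) is thus at most $\sum_{m\ge1}(2e^{-10})^m<1/100$.

**Choice of the targets.** We treat the finitely many gaps in chronological order and arrange that
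$$
\mathbb Eh_k(V_{t_I})=y_I\qquad\text{for every $I$ of level $k\le n$.}\tag{6.7}
$$
This is true at level $0$. Consider the gap preceding a child $I_i$ of level $k$. Identity (6.7) already holds for its parent $I$. Put $t=t_{I_i}$.

On $G_{I_i}\cap\{d_{k-1}(V_t)\ge1/2\}$ we have $\alpha_k(V_t)=1/4$ and $|\Pi(V_t/\ell_k)-z|\le1/12$. By (6.3), (6.5) and (6.6),
$$
\Big|\mathbb Eh_k(V_t)-y_I-\frac{z\ell_k}4\Big|\le\Big(\frac1{48}+\frac1{400}+o(1)\Big)\ell_k\le\frac{\ell_k}{32}.
$$
Thus $(\mathbb Eh_k(V_t)-y_I)/\ell_k$ is at most $3/32$ for $z=1/4$, and at least $5/32$ for $z=3/4$. The required value $(y_{I_i}-y_I)/\ell_k$ lies in $[1/8,9/64]$.

The targets move continuously with $z$, and Brownian motion immediately crosses any level that it hits. Hence the hitting time is almost surely continuous at each given $z$, and $\mathbb Eh_k(V_t)$ is continuous in $z$. The intermediate value theorem gives (6.7) for $I_i$.

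Finally, if $I$ has level $n$ and $t\in I$, then
$$
|\mathbb Eh(V_t)-y_I|\le\ell_{n+1}+\mathbb E|V_t-V_{t_I}|\le2w_n .\qquad∎
$$

### 6.3 Following the reference

**Lemma 6.2.** *For large $\Lambda$ and each $n\ge1$, some admissible martingale $x$ satisfies*
$$
\sum_{I\text{ of level }n}\int_IP(|x_t-r_I|\le2w_n)\,dt\ge\tfrac12(5pK)^{-n}.
$$

*Proof.* **The strategy.** Certain intervals will be declared *active*. An active interval $I$ of level $j$ satisfies $|x_{t_I}-r_I|\le\gamma_j$. The interval $[0,1]$ is active. On an active interval of level $n$, we use rate $1$.

Let $I$ be active of level $k-1<n$, and set
$$
J=[\,r_I+8K\gamma_k,\ r_I+(9K-1)\gamma_k\,].
$$
On $I$, let $\tilde x$ start from $x_{t_I}$ and have the same increments as $x$, except that it is frozen during the waiting phases below. Repeat the following phases until the end of $I$.

1. *Search.* Use rate $1$ until $\tilde x\in J$.
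2. *Wait.* Use rate $\underline a$ until the next time $t_{I_i}$ at which $|\tilde x-r_{I_i}|\le\gamma_k/2$.
3. *Visit $I_i$.* If $|x_{t_{I_i}}-r_{I_i}|\le\gamma_k$, declare $I_i$ active and apply the strategy recursively on it. Otherwise use rate $1$ on $I_i$.

By (6.1), a waiting phase lasts at most $Kpw_k^2$. The process $\tilde x$ is a martingale with variance rate at most $1$.

**Number of visits.** In this step and the next, we condition on $\mathcal F_{t_I}$. Let $S$ be the number of visits to children of $I$. We claim that
$$
\mathbb E(S+1)>K^3/(4p).
$$
Suppose not. The time spent outside the search phases is at most $2(S+1)Kpw_k^2$, so its mean is at most $w_{k-1}^2/2$. The increment $\Gamma$ of $\tilde x$ over $I$ therefore satisfies $\mathbb E\Gamma^2\ge w_{k-1}^2/2$. Itô's formula gives $\mathbb E\Gamma^4\le3w_{k-1}^4$. By Hölder's inequality,
$$
\mathbb E|\Gamma|\ge\frac{(\mathbb E\Gamma^2)^{3/2}}{(\mathbb E\Gamma^4)^{1/2}}\ge\frac{w_{k-1}}5=5\gamma_{k-1}.
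$$
Every $y\in J$ satisfies $|x_{t_I}-y|\le2\gamma_{k-1}$. By Tanaka's formula, the expected local time of $\tilde x$ at $y$ over $I$ is at least
$$
\mathbb E|\Gamma|-2|x_{t_I}-y|\ge\gamma_{k-1}.
$$
The process $\tilde x$ accumulates quadratic variation inside $J$ only during visits. The occupation formula gives
$$
w_k^2\,\mathbb ES\ge\mathbb E\int_I\mathbf 1_J(\tilde x)\,d\langle\tilde x\rangle\ge(K-1)\gamma_k\gamma_{k-1}.
$$
Thus $\mathbb ES\ge(K-1)K^2/625$. For large $\Lambda$ this exceeds $K^3/(4p)$, a contradiction.

**Number of active children.** Every visited child is active unless $\sup_I|x-\tilde x|>\gamma_k/2$. By Doob's inequality, this event has probability at most
$$
4\underline a\,w_{k-1}^2/\gamma_k^2=2500K^{-5}.
$$
There are at most $K^4$ children. The expected number of active children is therefore at least $K^3/(4p)-2\ge K^3/(5p)$.

**Iteration.** The expected number of active intervals of level $n$ is at least $(K^3/(5p))^n$. Each has length $K^{-4n}$. At every time $t$ in such an interval, $|x_t-r_I|\le2w_n$ with conditional probability at least $1/2$. Multiplying these three quantities proves the lemma. ∎

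### 6.4 Lower bounds

**Theorem 6.1 (Optimality).** *Fix $\kappa_\pm$ and $\varepsilon$. In each case below, there is a model such that the stated bound holds for all $N\ge2$ and $\lambda\in[0,1]$.*

*(i) For a model satisfying (H1) and (H2),*
$$
\mathcal E(N,\lambda)\ge cN^{-1}(\lambda+N^{-1/2})^{-2}.
$$

*(ii) For any given $\eta\in(0,1)$, and a model satisfying (H1)–(H3) with $d=2$, $X=\xi+B$ and $f=g=0$,*
$$
\mathcal E(N,\lambda)\ge\sup_P\mathbb E|Y_0^{1,N,\lambda}-Y_0^{1,\lambda}|^2\ge cN^{-1}(\lambda+N^{-1/2})^{-1+\eta}.
$$
*In particular, $\mathcal E(N,0)\ge cN^{-(1+\eta)/2}$.*

*(iii) For a model satisfying (H1)–(H4) with linear $\chi$, we have $\mathcal E(N,\lambda)\ge c/N$.*

*Proof.* **Cases (i) and (iii).** Take $d=q=\rho=1$ and $\varphi(x)=\chi(x)=x$.

For (i), let $b=\sigma=f=g=0$ and let $\xi$ be uniform on $\{-1,0,1\}$. Then $R=0$. By the Paley–Zygmund inequality, the event $\{\xi^1=0,\ |R^N|\ge c\delta\}$ has probability at least $c$. On this event, (4.1) gives
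$$
|Y_0^{1,N,\lambda}-Y_0^{1,\lambda}|=\frac{T\,|s_\lambda(0,R^N)|}{1+\lambda\varepsilon}\ge\frac{c\delta}{\lambda+\delta}.
$$

For (iii), let $X=B$, $f=0$ and $g(x,\Psi)=\Psi$. The terminal error $N^{-1}\sum_jB^j_T$ has variance at least $\underline aT/N$.

**The model for (ii).** Fix $\Lambda$ so large that Lemmas 6.1 and 6.2 apply and
$$
5p\le K^\eta,\qquad\varepsilon L\ell_1\le\kappa_+/4 .
$$
This is possible because $L\ell_1\le3/K$. From now on, constants may depend on $\Lambda$. Take $T=q=\overline a=1$, $\rho=(1,0)$, and
$$
\varphi(x)=\chi(x)=Lh(x_2)+x_2 .
$$
Let $D\ge4L+6$ be a multiple of $2\ell_1$. Let $\xi=(0,\zeta)$, where $\zeta=\pm D$ with equal probabilities. The family $\mathcal P$ consists of all laws with this initial distribution and $\underline aI\le a\le I$. None of these choices depends on $N$ or $\lambda$.

Given $N$ and $\lambda$, put $c_1=\min(1,\kappa_+)/4$. Choose the least $n\ge1$ such that
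$$
2(L+1)w_n\le c_1(\lambda+\delta).
$$
Then $w_n\ge c(\lambda+\delta)$. Let $P\in\mathcal P$ be the law under which $B=(x,V)$, where $x$ and $V$ come from Lemmas 6.2 and 6.1, and $x,V,\zeta$ are independent.

By periodicity, $R_t=L\,\mathbb Eh(V_t)\in[0,L\ell_1]$. The two lemmas give
$$
\int_0^1P\big(|x_t-R_t|\le c_1(\lambda+\delta)\big)\,dt\ge\tfrac12(5pK)^{-n}\ge\tfrac12w_n^{(1+\eta)/2}\ge c(\lambda+\delta)^{(1+\eta)/2}.\tag{6.8}
$$

**Fluctuation of the reference.** Here $X^{i,N}=X^i$ and $R^N_t=\tilde R_t+\bar\zeta$, where
$$
\tilde R_t=\frac1N\sum_j\big(Lh(V^j_t)+V_t^j\big),\qquad\bar\zeta=\frac1N\sum_j\zeta^j .
$$
The three objects $x^1$, $\tilde R$ and $\bar\zeta$ are independent. By the Chebyshev and Paley–Zygmund inequalities,
$$
P\big(|\tilde R_t-R_t|\le2(L+1)\delta\big)\ge\tfrac34,\qquad P\big(\pm\bar\zeta\ge D\delta/2\big)\ge\tfrac3{32}.\tag{6.9}
$$
The variable $\bar\zeta$ is $\mathcal F_0$-measurable. By (4.1), the conditional mean of $Y_0^{1,N,\lambda}-Y_0^{1,\lambda}$ given $\bar\zeta$ equals $\Phi(\bar\zeta)$ minus a constant, where
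$$
\Phi(y)=\frac1{1+\lambda\varepsilon}\,\mathbb E\int_0^1s_\lambda(x_t^1,\tilde R_t+y)\,dt .
$$
The function $\Phi$ is nonincreasing. Jensen's inequality and (6.9) therefore give
$$
\mathbb E|Y_0^{1,N,\lambda}-Y_0^{1,\lambda}|^2\ge\tfrac3{64}\big(\Phi(-D\delta/2)-\Phi(D\delta/2)\big)^2.\tag{6.10}
$$

**Change of the signal.** The integrand of the difference in (6.10) is nonnegative. Suppose that
$$
|x_t^1-R_t|\le c_1(\lambda+\delta),\qquad|\tilde R_t-R_t|\le2(L+1)\delta .
$$
By monotonicity and the choice of $D$, this integrand is at least
$$
s_\lambda(x_t^1,R_t-\delta)-s_\lambda(x^1_t,R_t+\delta).\tag{6.11}
$$
For $\lambda=0$, this equals $\kappa_++\kappa_-$.

For $\lambda>0$, the number $z=x_t^1-(1+\lambda\varepsilon)R_t$ satisfies $|z|\le(\kappa_+\lambda+\delta)/2$. Hence $[z-\delta,z+\delta]$ meets $[-\kappa_+\lambda,\kappa_+\lambda]$ in an interval of length at least $\min(\delta,\kappa_+\lambda)$. It follows that (6.11) is at least $\min(\delta/\lambda,\kappa_+)$.

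In both cases, (6.11) is at least $c\delta/(\lambda+\delta)$. By independence, (6.8) and (6.9),
$$
\Phi(-D\delta/2)-\Phi(D\delta/2)\ge c\,\delta\,(\lambda+\delta)^{(-1+\eta)/2}.
$$
Substitution into (6.10) proves (ii). ∎

## 7. Discussion, limitations and future perspectives

### 7.1 Exact scope of the results

Theorem 6.1(i) confirms the expectation of [1] that Lipschitz assumptions alone cannot give convergence uniformly in $\lambda$. Theorem 5.1 shows that the diffusion condition (H3) suffices, so no bound on contact probabilities has to be assumed.

The counterexample in Theorem 6.1(ii) has no drift, control or degeneracy. With the same dynamics and the same family $\mathcal P$, every Lipschitz reference with uniformly continuous gradient gives the rate $N^{-1+o(1)}$. The loss is therefore caused by the lack of smoothness of $\chi$.

### 7.2 Limitations and future perspectives

In the counterexample, $\underline a/\overline a$ tends to zero with $\eta$. The exponent $1/2$ is thus optimal over the class (H1)–(H3), but we do not determine the best exponent for a prescribed ellipticity ratio. We also do not show that the Dini condition is necessary for the exact rate $1/N$. Jumps and general dependence on the law, which are allowed in [2], are not treated here, nor is common noise.

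## Conclusion

For the loss aversion model of [1], nonvanishing noise at the threshold gives propagation of chaos uniformly in the admissible probability and in the Yosida parameter, including $\lambda=0$. The optimal mean-square exponent is $1/2$ over Lipschitz references and $1$ over regular references.
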